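# Not a Moment to Mix: Sharp Limits of Graphon Mixup in Moment Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-based mixup averages the motif densities of two graph classes with weights $\alpha$ and $1-\alpha$, and then fits a graphon to the average. However, no graphon need have these densities. We determine how different two class graphons can be when some graphon does match the average on all connected motifs with at most $k$ vertices. The answer is governed by
$$Q=\min_{b\in\{1,2,\dots\}}\max\{b,\;k\|b\alpha\|_{\mathbb Z}^{1/k}\},$$
where $\|\cdot\|_{\mathbb Z}$ is the distance to the nearest integer. For almost every $\alpha$, $Q$ is of order $k$ as $k\to\infty$. The largest possible total variation distance between $n$-vertex graphs from the two classes is $\Theta(\min\{1,n^2/Q\})$, uniformly in $\alpha$, $k$ and $n\ge2$. The largest possible gap in the density of a connected motif with $2\le s\le k$ vertices is $\Theta_s(Q^{1-s})$. If all connected motifs must be matched, the largest cut distance between the classes is exactly Thomae's function: $1/q$ for $\alpha=p/q$ in lowest terms, and $0$ for irrational $\alpha$. The constants in our finite-$k$ bounds are large, so we separately treat the nine motifs used in practice, for which two distinct Erdős–Rényi classes can never be mixed exactly.

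## 1 Introduction

Graphons describe large dense networks and generate random graphs of any size [5, 6]. This makes them useful for data augmentation: graphs from different classes cannot be averaged directly, but their generative models can [2, 3]. Ramezanpour et al. [1] proposed to average motif densities instead. Their method, MomentMixup, forms a convex combination of the moment vectors of two classes, trains a neural graphon to match it, and samples new graphs from the result.

The motivation given in [1, Proposition 1] is that averaging two graphons does not average their moments. This leaves open whether *any* graphon averages the moments. The question sets the limit of the method, since neither a larger network nor a better optimizer can reach a target that no graphon realizes. Classical results point in both directions. The set of realizable vectors of connected densities is not convex [8], but it has nonempty interior [7], so some distinct classes can be mixed for every finite set of connected motifs.

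In this paper, we determine how far apart such classes can be. The obstruction is arithmetic. Mixing moments mixes the zeros of certain entire functions, and a zero cannot have fractional multiplicity. For a typical weight and large $k$, the target exists only if the classes are indistinguishable from a graph with $o(\sqrt k)$ vertices.

We make three contributions:

1. We bound the separation of any two classes that can be mixed on connected motifs with at most $k$ vertices, and construct pairs attaining the bound up to constants for every $k\ge 2$ and every weight (Theorems 1 and 2).
2. We characterize the pairs that can be mixed on all connected motifs, and compute their largest cut distance exactly (Theorem 3).
3. For the nine motifs of [1] and two Erdős–Rényi classes, we bound the best achievable fitting error from both sides (Proposition 1).

Section 2 gives the background and states the problem. Sections 3, 4 and 5 present the three contributions, and Section 6 discusses their limitations. The proofs are in the appendices.

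## 2 Background, Related Works and Problem Formulation

This section fixes the notation. Appendix A discusses earlier work and the origin of our tools.

**Graphons.** A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The random graph $G_n(W)$ on $[n]$ has independent uniform latent positions $\eta_i$ and, given these, contains each edge $ij$ independently with probability $W(\eta_i,\eta_j)$. We write $d_{\rm cut}$ for the cut distance, and $\mathrm{TV}_n(U,W)$ for the total variation distance between $G_n(U)$ and $G_n(W)$. The latter is the best advantage of any classifier that sees one $n$-vertex graph. It is nondecreasing in $n$.

**Motif densities.** For a graph $F$ on $[s]$, let
$$t(F,W)=\mathbb P[G_s(W)\supseteq F],\qquad t'(F,W)=\mathbb P[G_s(W)=F].$$
Let $\mathcal C_s$ be the set of connected graphs on $[s]$, and put $\mathbf m_s(W)=(t'(F,W))_{F\in\mathcal C_s}$. Up to repeated labelings, $\mathbf m_2,\mathbf m_3,\mathbf m_4$ list the nine motif densities used in [1].

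Adding edges preserves connectedness. Hence, for $F\in\mathcal C_s$, the density $t(F,W)$ is a sum of distinct entries of $\mathbf m_s(W)$. Conversely, these densities determine $\mathbf m_s(W)$ linearly, by inclusion–exclusion.

**Mixup in moment space.** Fix class graphons $U,W$ and a weight $\alpha\in(0,1)$. The *residual* of a graphon $V$ at order $s$ is
$$r_s(V)=\|\mathbf m_s(V)-\alpha\,\mathbf m_s(U)-(1-\alpha)\,\mathbf m_s(W)\|_1 .$$
The pair $(U,W)$ is *$(\alpha,k)$-mixable* if some $V$ has $r_s(V)=0$ for all $2\le s\le k$. We allow $k=\infty$. For finite $k$, the pair is *nearly $(\alpha,k)$-mixable* if some $V$ has $r_s(V)\le(2k)^{1-s}$ for all $2\le s\le k$.

The restriction to connected motifs, which are those counted in [1], is what makes the question nontrivial. If $V$ matched both $F$ and $F\sqcup F$, the identity $t(F\sqcup F,\cdot)=t(F,\cdot)^2$ would immediately force $t(F,U)=t(F,W)$.

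**Problem 1 (Reach of moment mixup).** *Given $\alpha$ and $k$, how different can the two graphons of an $(\alpha,k)$-mixable pair be?*

## 3 The Reach of Moment Mixup

We first outline the argument and then state the matching bounds.

### 3.1 Methodology

**Step 1: From moments to entire functions.** Let $\psi$ be a graph parameter that is multiplicative over components, with $|\psi|\le1$. Associate with $W$ the entire function $\sum_n\mathbb E\,\psi(G_n(W))z^n/n!$. The Taylor coefficients of its logarithm are linear in the connected densities. If $f,g,h$ are the functions of $U,W,V$, mixability therefore gives
$$h=f^\alpha g^{1-\alpha}+O(z^{k+1}).$$

**Step 2: Counting zeros.** We show that, in most regions of a suitable family within a disc of radius $R$, the zero counts satisfy
$$\nu_h=\alpha\nu_f+(1-\alpha)\nu_g+O\big((CR/k)^k\big).$$
The counts are integers of size $O(R)$. Unless a small multiple of $\alpha$ is very close to an integer, $\nu_f=\nu_g$.

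**Step 3: Returning to moments.** The motif densities of $U$ and $W$ are inverse power sums of these zeros, so they nearly agree. The largest radius for which Step 2 works is proportional to
$$Q=Q_k(\alpha)=\min_{b\in\{1,2,\dots\}}\max\{b,\;k\|b\alpha\|_{\mathbb Z}^{1/k}\}\in[1,k].$$

For $\alpha=p/q$ in lowest terms and $k\ge2q$, we have $Q=q$, since $k\|b\alpha\|_{\mathbb Z}^{1/k}\ge kq^{-1/k}\ge q$ for $b<q$. On the other hand, $Q\ge k/2$ whenever $\|b\alpha\|_{\mathbb Z}\ge2^{-k}$ for all $b\le k$. This excludes a set of weights of measure at most $2k2^{-k}$. Thus almost every $\alpha$ has $Q\ge k/2$ for all large $k$.

### 3.2 Theoretical characterization

**Theorem 1 (Mixable classes are close).** *Let $k\ge2$ be finite, $\alpha\in(0,1)$ and $Q=Q_k(\alpha)$. If $(U,W)$ is nearly $(\alpha,k)$-mixable, then for all $s,n\ge2$,*
$$\|\mathbf m_s(U)-\mathbf m_s(W)\|_1\le s!\left(\frac{2000}{Q}\right)^{s-1},\qquad \mathrm{TV}_n(U,W)\le\frac{8000\,n^2}{Q}.$$

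**Theorem 2 (Matching constructions).** *There is an absolute constant $c>0$ with the following property. For every finite $k\ge2$ and every $\alpha\in(0,1)$, some $(\alpha,k)$-mixable pair satisfies*
$$t(F,U)-t(F,W)\ge(10^5Q)^{1-s},\qquad \mathrm{TV}_n(U,W)\ge c\min\{1,n^2/Q\}$$
*for all $F\in\mathcal C_s$ with $2\le s\le k$ and all $n\ge2$.*

The proofs are in Appendices B and C. Theorem 1 assumes no smoothness, rank or connectivity of any of the three graphons. It is also a lower bound on the fitting error. If $n$-vertex graphs from the two classes can be told apart with advantage $\theta$, and $Q>8000n^2/\theta$, then every graphon has $r_s>(2k)^{1-s}$ at some order $s\le k$.

The sampling lemma [5, Lemma 10.16] gives $\mathbb E\,d_{\rm cut}(G_n(W),W)=O(1/\sqrt{\log n})$. Taking $n=\lceil Q^{1/4}\rceil$ in Theorem 1 then yields $d_{\rm cut}(U,W)=O(1/\sqrt{\log Q})$ for $Q\ge2$. For typical $\alpha$, this has the same order in $k$ as the estimation error guaranteed by [1, Theorem 1]. Whenever the mixup target exists, the two classes are thus already within a constant multiple of that error bound.

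## 4 Mixing All Moments

A graphon $\Gamma$ is *connected* if $\int_{A\times A^c}\Gamma>0$ for every set $A$ of measure strictly between $0$ and $1$. Up to cut distance zero, every graphon is uniquely a block-diagonal sum of countably many connected graphons $\Gamma_i$, placed on sets of measure $a_i>0$ with $\sum_ia_i\le1$, and is zero elsewhere [9, Theorems 1.5, 1.16 and 1.18]. Let $N_W(a,\Gamma)$ be the number of blocks of $W$ that have measure $a$ and shape $\Gamma$. A *clique* is a block on which the graphon equals $1$.

**Theorem 3 (Thomae's function).** *Let $\alpha\in(0,1)$. A pair $(U,W)$ is $(\alpha,\infty)$-mixable if and only if $\alpha(N_U-N_W)$ is integer-valued. Consequently,*
$$\max_{(U,W)\ (\alpha,\infty)\text{-mixable}}d_{\rm cut}(U,W)=\begin{cases}1/q,&\alpha=p/q\text{ in lowest terms},\\0,&\alpha\text{ irrational}.\end{cases}$$

The proof is in Appendix D. In particular, two connected graphons at positive cut distance are not $(\alpha,\infty)$-mixable for any weight.

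## 5 The Nine-Motif Setting

Theorem 1 has no numerical content for $k=4$. However, the obstruction is already present there, for the constant graphons that serve as the counterexample in [1, Proposition 1].

**Proposition 1.** *Let $U\equiv p_1$ and $W\equiv p_2$ with $p_1\ne p_2$, and let $\sigma^2=\alpha(1-\alpha)(p_1-p_2)^2$. Every graphon $V$ satisfies*
$$\max_{2\le s\le4}r_s(V)\ge\frac{(1-\alpha)p_1^4+\alpha p_2^4}{69}\,\sigma^2,$$
*while $V=\alpha U+(1-\alpha)W$ has $\max_{2\le s\le4}r_s(V)\le60\sigma^2$.*

The proof is in Appendix E. For $p_1,p_2$ bounded away from zero, no graphon beats the plain average used by G-Mixup [2] by more than a constant factor in this residual.

## 6 Conclusions

We determined, up to constants, how distinguishable two classes can be if their connected moments can be mixed. The answer depends on the motif size and on rational approximation of the weight. When all connected motifs are used, the largest cut distance is known exactly.

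Our results concern population moments of two classes. They do not rule out empirical gains from augmenting with an imperfect fit. The constants in Theorems 1 and 2 are not optimized, and we do not claim that the cut-distance bound for finite $k$ is sharp. Determining that rate, and describing all mixable pairs for $k=4$, remain open.

## A Detailed Related Work

**Graphon mixup.** G-Mixup [2] averages class graphons and bounds the resulting change in motif densities. GraphMAD [3] uses convex clustering, and [4] averages graphons fitted to clusters within each class. The closest statement to ours is [1, Proposition 1], which excludes the single candidate $V=\alpha U+(1-\alpha)W$. Our bounds cover every $V$.

**Feasible densities.** Full dimensionality of the region of connected densities is due to Erdős, Lovász and Spencer [7]. Its nonconvexity is already visible for edges and triangles [8]. We are not aware of an earlier sharp bound on the separation of mixable graphons for growing $k$, or of the dependence on rational approximation.

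**Tools.** Lemma 1 is a form of Mayer's cluster expansion. The principle that inverse power sums of zeros of multiplicative graph polynomials involve only connected subgraph counts is used by Csikvári and Frenkel [10] and by Patel and Regts [11]. Lemma 2 clears the denominators of logarithmic derivatives, as in Nevanlinna theory and the Mason–Stothers theorem, and uses a real version of Cartan's lemma [12]. Perturbing clique sizes while controlling their power sums appears in [13]. Theorem 3 builds on Janson's decomposition and his description of the components of sampled graphs [9].

## B Proof of Theorem 1

Throughout, $\beta=1-\alpha$.

### B.1 Supporting Lemmas

Let $\mathbb A$ be the commutative algebra of finite real linear combinations of isomorphism classes $[G]$ of graphs, with $[G][H]=[G\sqcup H]$. Its unit is the graph with no vertices. The $\ell_1$ norm on $\mathbb A$ is submultiplicative. Put $\mu_n(W)=\mathbb E\,[G_n(W)]\in\mathbb A$, and define the formal series
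$$Z_W(z)=\sum_{n\ge0}\mu_n(W)\frac{z^n}{n!},\qquad \log Z_W(z)=\sum_{j\ge1}\kappa_j(W)z^j .$$
The coefficient $\kappa_1(W)=[K_1]$ does not depend on $W$.

**Lemma 1 (Cluster expansion).** *For each $j\ge2$ there is a linear map $\Lambda_j$, of $\ell_1$ operator norm at most $2^{j-1}/j$, such that $\kappa_j(W)=\Lambda_j\mathbf m_j(W)$ for all $W$.*

*Proof.* For a graph $G$ on $[j]$, let
$$\Lambda(G)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\big[G[B]\big],$$
where $\pi$ ranges over the partitions of $[j]$. The subgraphs of $G_j(W)$ induced on disjoint sets are independent. Hence the moment–cumulant formula gives $j!\,\kappa_j(W)=\mathbb E\,\Lambda(G_j(W))$.

In the ring $\mathbb A[x_1,\dots,x_j]/(x_1^2,\dots,x_j^2)$, the element $\Lambda(G)$ is the coefficient of $x_1\cdots x_j$ in the logarithm of $\sum_{B\subseteq[j]}[G[B]]\prod_{i\in B}x_i$. If $G$ is disconnected, this sum is a product of two factors in disjoint nonempty sets of variables. Its logarithm then has no term containing all the variables, so $\Lambda(G)=0$.

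Finally, $\sum_\pi(|\pi|-1)!$ counts the ordered partitions whose first block contains $1$. Each arises by cutting a permutation that starts with $1$ at some of its $j-1$ gaps. Thus $\|\Lambda(G)\|_1\le2^{j-1}(j-1)!$. Let $\Lambda_j$ send the basis vector of $G\in\mathcal C_j$ to $\Lambda(G)/j!$. ∎

**Lemma 2 (Rigidity of fractional powers).** *Let $s,k\ge2$. Let each of $f,g,h$ have the form $\sum_{m\ge0}a_mz^{sm}/(sm)!$ with $a_0=1$ and $a_m\in[-1,1]$. Write*
$$\log h-\alpha\log f-\beta\log g=\sum_{j\ge1}e_jz^j,$$
*and assume $j|e_j|\le k^{1-j}$ for $j\le k$. Then the coefficients of $z^s$ in $f$ and $g$ differ by at most $(2000/Q)^{s-1}$.*

*Proof.* Put $R=Q/150$ and $\lambda=R^{-s}$. It suffices to prove the bound $(13/R)^{s-1}$. If $R<s$, the difference is at most $2/s!\le2(e/s)^s\le(e^2/R)^{s-1}$. We may therefore assume $s\le R\le k/150$.

*Step 1: The zeros.* Each $\varphi\in\{f,g,h\}$ satisfies $|\varphi(z)|,|\varphi'(z)|\le e^{|z|}$. As a function of $z^s$, it is entire of order at most $1/s<1$. Hadamard's factorization theorem [12] gives
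$$\varphi(z)=\prod_{w\in\mathcal W_\varphi}(1-wz^s)$$
for a multiset $\mathcal W_\varphi$ of nonzero complex numbers with $\sum|w|<\infty$. By Jensen's formula on the circle of radius $e\rho$, the function $\varphi$ has at most $e\rho$ zeros in $|z|\le\rho$. Each $w$ accounts for $s$ zeros of modulus $|w|^{-1/s}$, so
$$\#\{w\in\mathcal W_\varphi:|w|\ge y\}\le\frac es\,y^{-1/s}\qquad(y>0).\tag{1}$$

For $x>0$, let $\nu_\varphi(x)$ count the $w\in\mathcal W_\varphi$ with $\operatorname{Re}w>x$. For $x<0$, let it count those with $\operatorname{Re}w<x$. The coefficient of $z^s$ is real, so
$$[z^s]\varphi=-\sum_w\operatorname{Re}w=-\int_{\mathbb R}\operatorname{sgn}(x)\,\nu_\varphi(x)\,dx,\qquad0\le\nu_\varphi(x)\le\frac es|x|^{-1/s}.\tag{2}$$

*Step 2: An upper bound.* Let
$$D(z)=\frac{h'}h-\alpha\frac{f'}f-\beta\frac{g'}g-\sum_{j\le k}je_jz^{j-1}.$$
The function $fghD$ is entire and vanishes to order at least $k$ at zero. On $|z|=k$, its modulus is at most $(2+k)e^{3k}\le e^{4k}$. The maximum principle, applied to $fghD/z^k$, gives
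$$|(fghD)(z)|\le(e^4|z|/k)^k\qquad(|z|\le k).\tag{3}$$

*Step 3: A lower bound.* List as $w_1,\dots,w_N$ the elements of the three multisets that have modulus at least $\lambda/2$. By (1), $sN\le3e\sqrt2R\le12R$. The moduli of all remaining elements sum to at most
$$3\int_0^{\lambda/2}\frac es\,y^{-1/s}\,dy\le6R\lambda .$$

Let $E=\{x\in\mathbb R:\prod_{i\le N}|x-\operatorname{Re}w_i|<\lambda^N\}$. Among sets of a given finite measure, the integral of $\log|x-c|$ is smallest on the interval centered at $c$. If $|E|>0$, the mean of each $\log|x-\operatorname{Re}w_i|$ over $E$ is therefore at least $\log(|E|/2e)$. Summing over $i$ shows that $|E|\le2e\lambda$.

Call $x$ *good* if $|x|\ge\lambda$ and $x\notin E$. Suppose that $x$ is good, $\operatorname{Re}\zeta=x$ and $z^s=1/\zeta$. Then $|z|\le R$ and $(fgh)(z)=\prod(1-w/\zeta)$. The listed elements contribute a factor of modulus at least
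$$(\lambda/|\zeta|)^N=(|z|/R)^{sN}\ge(|z|/R)^{12R}.$$
The others contribute at least $e^{-12R}$, since $|1-u|\ge e^{-2|u|}$ for $|u|\le1/2$. Dividing (3) by these bounds gives
$$|zD(z)|\le Re^{12R}\left(\frac{e^4R}k\right)^k\left(\frac{|z|}R\right)^{k-12R}\le\left(\frac Qk\right)^k\frac\lambda{|\zeta|}.\tag{4}$$
The last step uses $Re^{12R}\le e^k$, $e^5<150$ and $k-12R\ge s$.

*Step 4: Integrality.* Since $e_j=0$ unless $s$ divides $j$, the function $zD(z)$ depends only on $z^s$. Thus $H(\zeta)=-zD(z)/(s\zeta)$ is well defined and meromorphic on $\mathbb C\setminus\{0\}$. It is $O(|\zeta|^{-2})$ at infinity. The identity
$$-\frac{z\varphi'(z)}{s\,\varphi(z)}=\sum_{w\in\mathcal W_\varphi}\frac w{\zeta-w}$$
shows that each element of $\mathcal W_h$, $\mathcal W_f$ and $\mathcal W_g$ contributes residue $1$, $-\alpha$ and $-\beta$, respectively, and that $H$ has no other poles in $\mathbb C\setminus\{0\}$.

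For good $x$, none of these elements lies on the line $\operatorname{Re}\zeta=x$. Apply the residue theorem to the half-plane that is bounded by this line and does not contain $0$. By (4),
$$|\nu_h(x)-\alpha\nu_f(x)-\beta\nu_g(x)|\le\frac{(Q/k)^k}{2\pi s}\int_{\operatorname{Re}\zeta=x}\frac{\lambda\,|d\zeta|}{|\zeta|^2}<\left(\frac Qk\right)^k.$$
Hence the integer $b=|\nu_f(x)-\nu_g(x)|$ satisfies $k\|b\alpha\|_{\mathbb Z}^{1/k}<Q$. By (2), also $b\le eR/s<Q$. The definition of $Q$ forces $b=0$.

*Step 5: Conclusion.* The functions $\nu_f$ and $\nu_g$ agree outside $(-\lambda,\lambda)\cup E$. Using (2),
$$\big|[z^s]f-[z^s]g\big|\le2\int_0^\lambda\frac es\,x^{-1/s}dx+2e\lambda\cdot\frac{eR}s\le(2e+e^2)R^{1-s}\le13R^{1-s}.\qquad∎$$

### B.2 Proof of Theorem 1

Let $V$ witness near mixability, and fix $s\ge2$. For $F\in\mathcal C_s$, put $\psi([F])=\operatorname{sgn}(t'(F,U)-t'(F,W))$. Put $\psi=0$ on connected graphs of every other size. This extends to an algebra homomorphism $\psi:\mathbb A\to\mathbb R$ with $|\psi(x)|\le\|x\|_1$.

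Let $f,g,h$ be the images of $Z_U,Z_W,Z_V$ under $\psi$. They have the form required in Lemma 2, because $\psi([G])=0$ unless every component of $G$ has $s$ vertices. We have $e_1=0$, and Lemma 1 gives
$$j|e_j|\le2^{j-1}r_j(V)\le k^{1-j}\qquad(2\le j\le k).$$
By the choice of signs, $[z^s](f-g)=\|\mathbf m_s(U)-\mathbf m_s(W)\|_1/s!$. Lemma 2 proves the first inequality.

For the second, put $y=4000n^2/Q$. We may assume $y\le1/2$, since otherwise the claimed bound exceeds $1$. Write $L=\log Z_U-\log Z_W=\sum_{j\ge2}L_jz^j$. Lemma 1 and the first inequality give $\|L_j\|_1\le(j-1)!\,(4000/Q)^{j-1}$. For $2\le j\le n$ we have $(j-1)!\le n^{j-2}$, and so $n^j\|L_j\|_1\le y^{j-1}$.

Comparing coefficients in $Z_U=Z_We^L$ yields
$$\mu_n(U)-\mu_n(W)=\sum_{m=1}^n\frac{n!}{(n-m)!}\,\mu_{n-m}(W)\,[z^m]e^L .$$
Every $\mu_j(W)$ has norm one. Therefore
$$\|\mu_n(U)-\mu_n(W)\|_1\le\exp\Big(\sum_{j=2}^nn^j\|L_j\|_1\Big)-1\le e^{2y}-1\le4y.$$
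Both random graphs are invariant under relabeling, so the left side equals $2\,\mathrm{TV}_n(U,W)$. ∎

## C Proof of Theorem 2

We use two constructions. In both, every degree $\int U(x,y)\,dy$ is at most $1/Q$.

**Circles, for $Q>k/200$.** Put $\rho=1/(4k)$. For $\ell\in[1/2,1]$, regard $[0,\ell)$ as a circle. Let $C_\ell(x,y)=1$ if $x$ and $y$ lie on this circle at distance at most $\rho$, and let $C_\ell(x,y)=0$ otherwise.

Consider a copy of $F\in\mathcal C_s$ with $s\le k$. All its vertices lie within distance $(k-1)\rho$ of vertex $1$. Since $\ell\ge2k\rho$, this arc can be unrolled onto the line without changing adjacency. Hence
$$t(F,C_\ell)=\ell\,\rho^{s-1}c_F,$$
where $c_F$ is the volume of the set of $(y_2,\dots,y_s)\in\mathbb R^{s-1}$ with $|y_i-y_j|\le1$ on all edges of $F$, taking $y_1=0$. This set contains $[0,1]^{s-1}$, so $c_F\ge1$.

The density is linear in $\ell$. Thus $U=C_1$ and $W=C_{1/2}$ are mixed exactly by $V=C_{(1+\alpha)/2}$. The gap is at least $\frac12(4k)^{1-s}\ge(1600Q)^{1-s}$, and the degrees are $2\rho\le1/Q$.

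**Cliques, for $Q\le k/200$.** Let $b$ attain the minimum defining $Q$, and let $p$ be an integer nearest to $b\alpha$, so that $0\le p\le b$. Put
$$M=\lfloor Q/b\rfloor,\qquad\gamma=M(b\alpha-p),\qquad a=\frac1{200Q}\ge\frac1k,\qquad u_i=\frac i{2k^2}\quad(1\le i\le k).$$
Then $Q/2\le Mb\le Q$ and $|\gamma|\le Q(Q/k)^k\le(2Q/k)^k\le1$. We will find positive numbers $v_1,\dots,v_k\le a$, with sum at most $1/2$, such that
$$\sum_iv_i^s=\sum_iu_i^s+\gamma a^s\qquad(1\le s\le k).\tag{5}$$

Let $A(z)=\prod_i(1-u_iz)$, and let $\tilde A$ be the Taylor polynomial of degree at most $k$ of $A(z)(1-az)^\gamma$. Define the monic polynomials $P(x)=x^kA(1/x)$ and $\tilde P(x)=x^k\tilde A(1/x)$.

We have $u_i\le a$, and $|\binom\gamma j|\le|\gamma|$ for $j\ge1$. The coefficient of $z^m$ in $\tilde A-A$ therefore has modulus at most $2^k|\gamma|a^m$. For $0\le x\le a$, it follows that
$$|\tilde P(x)-P(x)|\le k2^k|\gamma|a^k\le(25k)^{-k}.$$
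At the points $x_i=(i+\frac12)/(2k^2)\le a$, for $0\le i\le k$, the values of $P$ alternate in sign and satisfy
$$|P(x_i)|\ge\frac{i!\,(k-i)!}{(4k^2)^k}\ge\frac{k!}{(8k^2)^k}\ge(8ek)^{-k}>(25k)^{-k}.$$
So $\tilde P$ has a root $v_i$ in each interval $(x_{i-1},x_i)$, and $\sum_iv_i\le(k+2)/(4k)\le1/2$. Now $\tilde A(z)=\prod_i(1-v_iz)$ agrees with $A(z)(1-az)^\gamma$ through order $k$. Taking logarithms gives (5).

Define three graphons made of disjoint cliques:

- $W$ has cliques of measures $u_1,\dots,u_k$.
- $U$ has the cliques of $W$ and $Mb$ further cliques of measure $a$.
- $V$ has cliques of measures $v_1,\dots,v_k$ and $Mp$ further cliques of measure $a$.

In each case the total measure is less than $1$. The density of $F\in\mathcal C_s$ in such a graphon is the sum of the $s$-th powers of the measures. Since $Mp+\gamma=\alpha Mb$, equation (5) shows that $V$ mixes $U$ and $W$ exactly through order $k$. The gap is $Mb\,a^s\ge(80000Q)^{1-s}$, and the degrees are at most $a\le1/Q$.

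**Total variation.** Put $c_0=10^{-5}$ and $N=\binom n2$. Any two specified edges are both present in $G_n(U)$ with probability at most $Q^{-2}$. Compare the probabilities that $G_n(U)$ and $G_n(W)$ contain an edge, using Bonferroni's inequality for the first and the union bound for the second. This gives
$$\mathrm{TV}_n(U,W)\ge\frac{c_0N}Q-\frac{N(N-1)}{2Q^2}\ge\frac{c_0N}{2Q}\ge\frac{c_0n^2}{8Q}\qquad\text{if }N\le1+c_0Q.$$
For larger $n$, let $n'\ge2$ be the largest integer with $\binom{n'}2\le1+c_0Q$. Then $\binom{n'}2\ge\frac13\binom{n'+1}2\ge c_0Q/3$, and so $\mathrm{TV}_n\ge\mathrm{TV}_{n'}\ge c_0^2/6$. The theorem follows with $c=c_0^2/6$. ∎

## D Proof of Theorem 3

**Sufficiency.** Suppose that $\alpha(N_U-N_W)$ is integer-valued. Then $\alpha N_U+(1-\alpha)N_W$ takes nonnegative integer values, and the blocks it prescribes have total measure at most $1$. It therefore equals $N_V$ for some graphon $V$. For $F\in\mathcal C_s$ with $s\ge2$, the density
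$$t(F,V)=\sum_{(a,\Gamma)}N_V(a,\Gamma)\,a^s\,t(F,\Gamma)$$
is linear in $N_V$. Hence all residuals vanish.

**Necessity.** Suppose that all residuals of $V$ vanish. For a graphon $X$, let $J_n$ be the component of vertex $1$ in $G=G_n(X)$. If $F$ is a connected graph on a set $S\subseteq[n]$ containing $1$, inclusion–exclusion gives
$$\mathbb P[J_n=F]=\sum_{T\subseteq[n]\setminus S}(-1)^{|T|}\,\mathbb P\big[G[S]=F\text{ and every vertex of }T\text{ has a neighbor in }S\big].$$
Each event on the right says that $G[S\cup T]$ belongs to a specified set of connected graphs. Thus the law of $J_n$ is an affine function of $\mathbf m_2(X),\dots,\mathbf m_n(X)$. Its law under $V$ is therefore the $(\alpha,1-\alpha)$ mixture of its laws under $U$ and $W$.

Let $X$ have blocks $(a_i,\Gamma_i)$, and realize all $G_n(X)$ as subgraphs of $G_\infty(X)$. Condition on vertex $1$ falling in block $i$, and let $S_n$ be the set of vertices of $[n]$ in that block. Almost surely, $J_n$ is contained in $G[S_n]$, we have $|S_n|/n\to a_i$, and $G[S_n]\to\Gamma_i$ in cut distance.

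The graph $G_\infty(\Gamma_i)$ is almost surely connected [9, Theorem 1.19]. Hence the probability that vertex $2$ belongs to $S_n$ but not to $J_n$ tends to zero. By symmetry, $J_n$ misses only $o(n)$ vertices of $S_n$, in probability. So $(|J_n|/n,J_n)\to(a_i,\Gamma_i)$ in probability. If vertex $1$ falls in no block, it is almost surely isolated.

Consequently, for every continuous function $\phi(a,\Gamma)$ on the product of $[0,1]$ and the compact space of graphons that vanishes for $a$ near zero,
$$\mathbb E\,\phi(|J_n|/n,J_n)\longrightarrow\sum_{(a,\Gamma)}a\,N_X(a,\Gamma)\,\phi(a,\Gamma).$$
Such functions determine a finite measure on $\{a>0\}$. Comparing atoms gives $N_V=\alpha N_U+(1-\alpha)N_W$. Thus $\alpha(N_U-N_W)=N_V-N_W$ is integer-valued.

**The maximum distance.** For irrational $\alpha$, the condition forces $N_U=N_W$, so $d_{\rm cut}(U,W)=0$.

For $\alpha=p/q$ in lowest terms, it says that $N_U=N_0+qN_1$ and $N_W=N_0+qN_2$, where $N_0=\min\{N_U,N_W\}$ and $N_1,N_2$ take nonnegative integer values. Place the blocks of $N_0$ identically in both graphons, and divide the rest of $[0,1]$ into $q$ equal intervals. In each interval, place the blocks of $N_1$ for $U$ and those of $N_2$ for $W$. The two graphons then differ only on $q$ squares of side at most $1/q$, so $d_{\rm cut}(U,W)\le1/q$.

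Equality holds when $U$ consists of $q$ cliques of measure $1/q$ and $W\equiv0$. ∎

## E Proof of Proposition 1

By symmetry, assume $p_1<p_2$. Let $Y$ equal $p_1$ with probability $\alpha$ and $p_2$ otherwise. Its variance is $\sigma^2\le1/4$. Put $\tau=\max_{2\le s\le4}r_s(V)$, and let $T$ be the integral operator of $V$. The paths with at most three edges and the four-cycle give
$$|\langle1,T^j1\rangle-\mathbb EY^j|\le\tau\quad(0\le j\le3),\qquad\operatorname{tr}T^4\le\mathbb EY^4+\tau .$$

Let $\ell(x)=c_0+c_1x$ be a nonzero polynomial. Then $\mathbb E\,\ell(Y)^2=\ell(\mathbb EY)^2+c_1^2\sigma^2>0$. By Cauchy–Schwarz,
$$(|c_0|+|c_1|)^2\le(|\ell(\mathbb EY)|+2|c_1|)^2\le\frac{17}{4\sigma^2}\,\mathbb E\,\ell(Y)^2.$$
For $\xi\in[0,1]$, the absolute values of the coefficients of $(x-\xi)\ell(x)^2$ sum to at most $2(|c_0|+|c_1|)^2$. With $\delta=17\tau/(2\sigma^2)$, it follows that
$$\langle\ell(T)1,(T-\xi)\ell(T)1\rangle\ge\mathbb E\big[(Y-\xi-\delta)\,\ell(Y)^2\big].$$

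If $0\le\xi<p_1-\delta$, the right side is positive for every nonzero $\ell$. Then $T-\xi$ is positive definite on a two-dimensional space, so $T$ has two eigenvalues above $\xi$, counted with multiplicity. If $0\le\xi<p_2-\delta$, the right side is positive for $\ell(x)=x-p_1$, so $T$ has an eigenvalue above $\xi$. Hence
$$\operatorname{tr}T^4\ge(p_1-\delta)_+^4+(p_2-\delta)_+^4\ge p_1^4+p_2^4-8\delta .$$
Comparing the two bounds on the trace gives
$$(1-\alpha)p_1^4+\alpha p_2^4=p_1^4+p_2^4-\mathbb EY^4\le8\delta+\tau\le69\,\tau/\sigma^2 .$$

For the upper bound, let $s\le4$. The law of the Erdős–Rényi graph $G_s(p)$ is a product of at most six Bernoulli laws. Its second derivative in $p$ therefore has $\ell_1$ norm at most $6\cdot5\cdot4=120$. Taylor's formula at $p=\mathbb EY$ bounds each residual of the constant graphon $\mathbb EY$ by $60\sigma^2$. ∎
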